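\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\params}{\mathcal{P}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}
\newcommand{\Ngr}{N_{\mathrm{greedy}}}
\newcommand{\nCG}{n_{\mathrm{CG}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The price of being greedy: sharp worst-case reduced basis sizes for parametrized parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
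We consider linear-quadratic optimal control problems with sectorial generators, finitely many controls, a terminal penalty~$\kappa\geq1$, and normalized data that depend holomorphically on~$p$ parameters. We show that the worst-case dimension of a linear space approximating all optimal final time adjoints within~$\varepsilon\leq1/2$ has the order
\[
    \big(\log^3\kappa+\log(1/\varepsilon)\big)\,\log^{p-1}(\kappa/\varepsilon),
\]
uniformly in~$\kappa$ and~$\varepsilon$. The greedy algorithm of Kleikamp, Lazar and Molinari attains this order. For the lower bound we construct, for each~$\kappa$ and~$\varepsilon$, a symmetric single-input system with affine parameter dependence. We also prove that the conjugate gradient method in exact arithmetic needs, in the worst case, of the order of~$(\log^3\kappa+\log(1/\varepsilon))^{2/3}$ products with the controllability Gramian. Hence, for large~$\kappa$ or small~$\varepsilon$, the online phase of the greedy reduced model can require more Gramian products than solving the full problem to the same tolerance, and no other choice of basis avoids this.
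\end{abstract}

\section{Introduction}
This paper deals with families of control problems in which a parameter-dependent linear system is to be steered close to a target. The objective is the control energy plus~$\kappa$ times the squared distance of the final state from the target. For each parameter~$\mu$, the optimal control is determined by the final time adjoint, which solves a linear equation with the operator~$I+\kappa\Lambda_\mu$. Here~$\Lambda_\mu$ is the controllability Gramian, and a product with it costs one backward and one forward simulation. Large penalties are of particular interest because they are the usual numerical route to controllability~\cite{boyer}.

Building on greedy controllability~\cite{LZ}, Kleikamp, Lazar and Molinari~\cite{KLM} approximate the final time adjoints in a greedily selected reduced basis, and then use machine learning to predict the coefficients. Two integers govern their cost analysis. The greedy reduced model applies the Gramian~$N$ times per query, where~$N$ is the size of the basis. The conjugate gradient (CG) method applies it~$\nCG$ times to solve the full problem. The reduction therefore pays off if~$N<\nCG$, see~\cite[Section~5.2.2]{KLM}. Neither number is estimated there in terms of the penalty and the tolerance, and the proven greedy constant deteriorates as~$\kappa$ grows. The experiments in~\cite{KLM} point to dissipative systems as the natural domain of the method.

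We determine the worst-case order of both numbers for a class of such systems: sectorial generators, finitely many controls, and normalized data that are holomorphic in~$p$ parameters. For~$\kappa\geq1$ and a tolerance~$0<\varepsilon\leq1/2$ for the final time adjoint, put
\begin{equation}\label{eq:Theta}
    \Theta=\Theta(\kappa,\varepsilon)\coloneqq\log^3\kappa+\log(1/\varepsilon).
\end{equation}
Up to constants that are independent of~$\kappa$, $\varepsilon$ and the state space, the worst-case values are
\[
    N\asymp\Theta\,\log^{p-1}(\kappa/\varepsilon)\qquad\text{and}\qquad\nCG\asymp\Theta^{2/3}.
\]
The first relation holds for the best basis as well as for the greedy one. The second refers to exact arithmetic. Thus the greedy selection is worst-case optimal uniformly in the penalty. Nevertheless, its worst-case online cost is at least the power~$3/2$ of that of CG. The extremal systems are finite-dimensional and depend on~$\kappa$ and~$\varepsilon$.

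Earlier work gives the following. For fixed~$\kappa$ the solution map is holomorphic, and polynomial approximation yields~$N\lesssim\log^p(1/\varepsilon)$. This is the classical order for holomorphic functions, see~\cite{BN}; for widths under general holomorphic maps see~\cite{CD} and the recent sharpening in~\cite{LiZhang}. However, the solution map can have poles at a distance of order~$\kappa^{-1/2}$ from the parameter set, so polynomial approximation of this map loses powers of~$\kappa$. Gramians of analytic semigroups are known to have root-exponentially decaying singular values~\cite{opmeer,stillfjord}. The argument behind this fact can be combined with polynomial approximation of the data to give~$N\lesssim\log^{p+2}(\kappa/\varepsilon)$, which loses two logarithms for fixed~$\kappa$. The closest lower bounds that we know are due to Kleikamp, Lazar and Mu\~noz~\cite{KLMu}. They show that, for a parameter-independent Gramian, the adjoints inherit slowly decaying widths from the targets. In our examples the target is fixed, and the lower bound is caused by the dynamics and the penalty. We are not aware of an earlier lower bound of this kind. Reduction of the dynamics themselves, as in~\cite{KR}, changes the cost of a Gramian product and is not considered here.

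Two arguments carry the result on~$N$. The upper bound uses a block Toeplitz determinant to count the directions that polynomial approximation misses. The lower bound arranges about~$\log^3\kappa$ eigenvalue crossings, at each of which controllability is lost, and makes every crossing contribute new directions to the solution manifold.

Section~\ref{sec:setting} specifies the problem class. In Section~\ref{sec:upper} we prove the upper bound and transfer it to the greedy algorithm. The matching examples are constructed in Section~\ref{sec:lower}. Section~\ref{sec:costs} treats the CG method and compares the costs, and Section~\ref{sec:conclusion} closes with open questions. Two elementary matrix estimates are proved in the appendix.

\section{Parametrized Parabolic Optimal Control Problems}\label{sec:setting}
We first fix the class of systems and the quantities to be estimated. Afterwards we record the one consequence of parabolicity that the upper bounds use.

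\subsection{Notation and Problem Class}
Let~$X$ be a real Hilbert space, $\params=[-1,1]^p$ and~$G=L^2(0,1;\setR^m)$. For~$\mu\in\params$, let~$A_\mu\in\mathcal{L}(X,X)$, $B_\mu\in\mathcal{L}(\setR^m,X)$ and~$x_\mu^0,x_\mu^T\in X$. We consider
\begin{equation}\label{eq:problem}
    \min_{u\in G}\ \frac{\kappa}{2}\norm{x(1)-x_\mu^T}^2+\frac12\norm{u}_G^2
    \qquad\text{subject to}\qquad\dot x=A_\mu x+B_\mu u,\quad x(0)=x_\mu^0.
\end{equation}
This is the problem of~\cite{KLM} with final time~$T=1$ and weights~$M=\kappa I$ and~$R=I$. Fix~$\rho>1$ and~$\omega\in(0,\pi/2)$. Let~$\Ell\subset\mathbb{C}^p$ be the product of~$p$ closed filled ellipses with foci~$\pm1$ and sum of semiaxes~$\rho$. Complexified spaces keep their names, and inner products are linear in the first argument.

\begin{assumption}[Sectorial generators and holomorphic data]\label{as:class}
    The maps~$\mu\mapsto A_\mu,B_\mu,x_\mu^0,x_\mu^T$ extend holomorphically to a neighbourhood of~$\Ell$. For all~$z\in\Ell$ and all~$x$ in the complexified state space,
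    \[
        \lvert\operatorname{Im}\langle A_zx,x\rangle\rvert\leq-\tan(\omega)\operatorname{Re}\langle A_zx,x\rangle
        \qquad\text{and}\qquad\norm{B_z},\ \norm{x_z^0},\ \norm{x_z^T}\leq1.
    \]
\end{assumption}

We call such systems \emph{admissible}. No bound is imposed on~$\norm{A_z}$ or on~$\dim X$, so the generator may come from an arbitrarily fine discretization. Throughout, $\kappa\geq1$ and~$0<\varepsilon\leq1/2$ unless stated otherwise. The letters~$c$ and~$C$ denote positive constants that depend only on~$p,m,\rho,\omega$ and may change from line to line. Numbered constants have the same dependence and stay fixed. We will often use that
\begin{equation}\label{eq:absorb}
    (1+\log\kappa)^3+\log(\kappa/\varepsilon)\leq C\Theta.
\end{equation}

\subsection{Final Time Adjoints and two Measures of Cost}
After reversing time in the control, the final state is~$e^{A_\mu}x_\mu^0+L_\mu u$, where
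\[
    L_\mu u\coloneqq\int_0^1e^{sA_\mu}B_\mu u(s)\,ds.
\]
The Gramian is~$\Lambda_\mu=L_\mu L_\mu^*$. Let~$\xi_\mu$ be the optimal final state. By~\cite[Theorem~1 and Lemma~1]{KLM}, the optimal final time adjoint~$\varphi_\mu=\kappa(\xi_\mu-x_\mu^T)$ solves
\begin{equation}\label{eq:linear}
    (I+\kappa\Lambda_\mu)\varphi_\mu=\kappa f_\mu,\qquad f_\mu\coloneqq e^{A_\mu}x_\mu^0-x_\mu^T.
\end{equation}
Under Assumption~\ref{as:class}, the operator~$sA_z$ is dissipative for~$\lvert\arg s\rvert\leq\pi/2-\omega$. Therefore~$\norm{e^{sA_z}}\leq1$ in this sector, and we have~$\norm{L_z}\leq1$, $\norm{f_z}\leq2$ and~$\norm{\varphi_\mu}\leq2\kappa$.

For the manifold~$\mathcal{M}=\{\varphi_\mu:\mu\in\params\}$, define the Kolmogorov widths and the optimal basis size by
\[
    d_N(\mathcal{M})\coloneqq\inf_{\dim V\leq N}\ \sup_{\mu\in\params}\dist(\varphi_\mu,V),
    \qquad\Nopt(\kappa,\varepsilon)\coloneqq\min\{N\geq0:d_N(\mathcal{M})\leq\varepsilon\}.
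\]
The error estimator of~\cite{KLM} is the residual~$\eta_\mu(v)\coloneqq\norm{\kappa f_\mu-(I+\kappa\Lambda_\mu)v}$. Since~$0\leq\Lambda_\mu\leq I$,
\begin{equation}\label{eq:estimator}
    \norm{\varphi_\mu-v}\leq\eta_\mu(v)\leq(1+\kappa)\norm{\varphi_\mu-v}.
\end{equation}
Finally, apply CG to~\eqref{eq:linear} in exact arithmetic, starting from zero, and stop as soon as the residual is at most~$\varepsilon$. We write~$\nCG(\kappa,\varepsilon)$ for the largest number of steps over~$\mu\in\params$.

\subsection{Compression of the Control Space}
The next lemma is a version of the singular value estimates of Opmeer~\cite{opmeer} and Stillfjord~\cite{stillfjord}. We include a proof because we need projections that do not depend on the parameter.

\begin{lemma}[Parameter-independent compression]\label{lem:compression}
    There are nested subspaces~$G_0\subset G_1\subset\dots\subset G$ with~$\dim G_r\leq mr$ whose orthogonal projections~$Q_r$ satisfy, for every admissible system,
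    \[
        \norm{L_z(I-Q_r)}\leq Ce^{-c\sqrt r}\qquad\text{for all }z\in\Ell\text{ and }r\geq0.
    \]
\end{lemma}
\begin{proof}
    Put~$k=\lfloor\sqrt r\rfloor$. Let~$G_r$ consist of the functions that vanish on~$(0,2^{-k})$ and are polynomials of degree less than~$k$ on each interval~$(2^{-j},2^{1-j})$, $j=1,\dots,k$. These spaces are nested and have dimension~$mk^2$.

    The function~$F(s)=e^{sA_z}B_z$ is holomorphic and bounded by one in the sector~$\lvert\arg s\rvert<\pi/2-\omega$. This sector contains an ellipse with foci~$1$ and~$2$, and hence all its dilates. Truncating the Chebyshev series of~$F$ on each of the~$k$ intervals gives an operator-valued polynomial of degree less than~$k$ within~$Ce^{-ck}$ of~$F$. Let~$\tilde F$ be the resulting piecewise polynomial, extended by zero to~$(0,2^{-k})$. If~$u\perp G_r$, then~$\int_0^1\tilde Fu\,ds=0$, and so
    \[
        \norm{L_zu}=\Big\lVert\int_0^1(F-\tilde F)u\,ds\Big\rVert\leq\big(Ce^{-ck}+2^{-k/2}\big)\norm{u}.\qedhere
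    \]
\end{proof}

\section{Upper Bounds for the Size of a Reduced Basis}\label{sec:upper}
The admissible scalar system~$A_\mu=0$, $B_\mu=\mu_1/\rho$, $x^0=0$, $x^T=1$ has the adjoint~$\varphi_\mu=-\kappa/(1+\kappa\mu_1^2/\rho^2)$. Its poles approach~$\params$ as~$\kappa\to\infty$. We therefore work with complex extensions of the data only, and invert~$I+\kappa\Lambda_\mu$ for real parameters alone.

\subsection{Width Estimate by a Determinant}
\begin{theorem}[Upper bound for the optimal basis size]\label{thm:upper}
    Every admissible system satisfies
    \[
        \Nopt(\kappa,\varepsilon)\leq C\,\Theta\,\log^{p-1}(\kappa/\varepsilon).
    \]
\end{theorem}
\begin{proof}
    We show that for every integer~$n\geq1$,
    \begin{equation}\label{eq:width}
        d_N(\mathcal{M})\leq C\kappa^3e^{-cn}\qquad\text{whenever}\qquad N\geq C\big(n^p+(1+\log\kappa)^3n^{p-1}\big).
    \end{equation}
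    The theorem then follows from~\eqref{eq:absorb} with~$n=\lceil C\log(\kappa/\varepsilon)\rceil$.

    \emph{Step 1: Passage to the control space.} Replacing~$L_z$ by~$L_zQ_R$ in~\eqref{eq:linear} changes~$\varphi_\mu$ by at most~$2\kappa^2\norm{L_\mu(I-Q_R)}^2$, which tends to zero uniformly as~$R\to\infty$. The replacement preserves the estimate of Lemma~\ref{lem:compression}, because the projections commute. No constant below depends on~$R$. We may thus assume that the control space is~$G=G_R$ and has finite dimension.

    Let~$L_z'\coloneqq(L_{\bar z})^*$ be the holomorphic extension of~$L_\mu^*$, and put~$K_z\coloneqq\kappa L_z'L_z$ and~$g_z\coloneqq L_z'f_z$. For~$\mu\in\params$, the operator~$K_\mu$ is self-adjoint and positive semidefinite, and
    \begin{equation}\label{eq:woodbury}
        \varphi_\mu=\kappa f_\mu-\kappa^2L_\mu w_\mu,\qquad w_\mu\coloneqq(I+K_\mu)^{-1}g_\mu,\qquad\norm{w_\mu}\leq2.
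    \end{equation}

    \emph{Step 2: A weighted norm.} Substitute~$\mu=(\cos t_1,\dots,\cos t_p)$ and regard all functions of~$\mu$ as periodic functions of~$t$. Let~$\alpha=\frac12\log\rho$ and~$|\nu|=|\nu_1|+\dots+|\nu_p|$. For a function~$q(t)=\sum_{\nu\in\setZ^p}q_\nu e^{i\nu\cdot t}$ with values in a Hilbert space, define
    \[
        \norm{q}_\alpha^2\coloneqq\sum_\nu e^{2\alpha|\nu|}\norm{q_\nu}^2.
    \]
    If an operator-valued function~$F$ is holomorphic near~$\Ell$, Cauchy's estimate bounds its Fourier coefficients by~$e^{-2\alpha|\nu|}\sup_\Ell\norm{F}$. Young's convolution inequality gives
    \begin{equation}\label{eq:multiplier}
        \norm{Fq}_\alpha\leq C\,\sup\nolimits_\Ell\norm{F}\;\norm{q}_\alpha.
    \end{equation}
    In particular, $\norm{f}_\alpha$ and~$\norm{g}_\alpha$ are at most~$C$. Let~$\Pi$ be the truncation to the frequencies~$|\nu|\leq n$, whose number is~$D\leq(2n+1)^p$. By the Cauchy--Schwarz inequality,
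    \begin{equation}\label{eq:tail}
        \sup_t\norm{q(t)}\leq C\norm{q}_\alpha,\qquad\sup_t\norm{(q-\Pi q)(t)}\leq Ce^{-3\alpha n/4}\norm{q}_\alpha.
    \end{equation}

    \emph{Step 3: Counting small singular values.} Let~$\mathcal{H}$ be the finite-dimensional space of $G$-valued trigonometric polynomials with frequencies~$|\nu|\leq n$. On~$\mathcal{H}$ consider the block Toeplitz operator
    \[
        \mathcal{T}\coloneqq I+\Pi K\Pi.
    \]
    In the unweighted $L^2$ inner product, $\mathcal{T}$ is self-adjoint and~$\mathcal{T}\geq I$. Hence~$\det\mathcal{T}\geq1$. Let~$s_1\geq s_2\geq\dots$ be its singular values with respect to~$\norm{\cdot}_\alpha$. The determinant does not depend on the inner product, so
    \begin{equation}\label{eq:det}
        \sum_j\log s_j\geq0.
    \end{equation}
    (Exponential reweighting of Toeplitz matrices is a classical device, see~\cite{SS}.)

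    The operator~$\Pi KQ_r\Pi$ has rank at most~$mrD$. By Lemma~\ref{lem:compression} and~\eqref{eq:multiplier}, it differs from~$\Pi K\Pi$ by at most~$C\kappa e^{-c\sqrt r}$ in the weighted operator norm. Thus~$s_j\leq1+C\kappa e^{-c\sqrt r}$ for~$j>mrD$, and
    \begin{equation}\label{eq:logplus}
        \sum_j\max\{\log s_j,0\}\leq mD\sum_{r\geq0}\log\big(1+C\kappa e^{-c\sqrt r}\big)\leq CD(1+\log\kappa)^3.
    \end{equation}
    For the last inequality, bound each of the first~$C(1+\log\kappa)^2$ terms by~$C(1+\log\kappa)$ and the others by~$e^{-c\sqrt r/2}$. Let~$J$ be the set of indices with~$s_j<e^{-\alpha n/2}$. From~\eqref{eq:det} and~\eqref{eq:logplus} we get~$|J|\alpha n/2\leq CD(1+\log\kappa)^3$, that is,
    \begin{equation}\label{eq:J}
        |J|\leq C(1+\log\kappa)^3n^{p-1}.
    \end{equation}

    \emph{Step 4: The reduced space.} Take bases~$(a_j)$ and~$(b_j)$ of~$\mathcal{H}$, orthonormal in the weighted inner product, with~$\mathcal{T}a_j=s_jb_j$. For~$v$ in the real space~$X$, put
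    \[
        h_v(t)\coloneqq L_\mu^*v,\qquad q_v\coloneqq\sum_{j\notin J}s_j^{-1}\langle\Pi h_v,b_j\rangle_\alpha\,a_j.
    \]
    Both depend linearly on~$v$, with~$\norm{h_v}_\alpha\leq C\norm{v}$ and~$\norm{q_v}_\alpha\leq Ce^{\alpha n/2}\norm{v}$. Impose the conditions
    \begin{equation}\label{eq:conditions}
        \langle\Pi h_v,b_j\rangle_\alpha=0\ \ (j\in J),\qquad
        \langle q_v(t),(\Pi g)(t)\rangle\equiv0,\qquad
        \langle v,(\Pi f)(t)\rangle\equiv0.
    \end{equation}
    The last two expressions are scalar trigonometric polynomials of degree at most~$2n$. Hence~\eqref{eq:conditions} amounts to at most~$2|J|+4(4n+1)^p$ continuous real linear conditions. It therefore reads~$v\perp V$ for a subspace~$V\subset X$ of at most this dimension.

    Let~$v\perp V$ be a unit vector and put~$e_v\coloneqq h_v-(I+K)q_v$. The first condition in~\eqref{eq:conditions} gives~$\Pi e_v=\Pi h_v-\mathcal{T}q_v=0$, and~\eqref{eq:multiplier} gives~$\norm{e_v}_\alpha\leq C\kappa e^{\alpha n/2}$. By~\eqref{eq:tail}, $\sup_t\norm{e_v(t)}\leq C\kappa e^{-\alpha n/4}$. Using~$(I+K_\mu)w_\mu=g_\mu$ and the second condition, we find
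    \[
        \langle v,L_\mu w_\mu\rangle=\langle h_v(t),w_\mu\rangle=\langle q_v(t),(g-\Pi g)(t)\rangle+\langle e_v(t),w_\mu\rangle.
    \]
    By~\eqref{eq:tail}, this has modulus at most~$C\kappa e^{-\alpha n/4}$. The third condition gives~$|\langle v,f_\mu\rangle|\leq Ce^{-3\alpha n/4}$. Now~\eqref{eq:woodbury} yields~$|\langle v,\varphi_\mu\rangle|\leq C\kappa^3e^{-\alpha n/4}$. The supremum over~$v$ is~$\dist(\varphi_\mu,V)$, so~\eqref{eq:width} follows from~\eqref{eq:J}.
\end{proof}

\subsection{Basis Size of the Greedy Algorithm}
We recall Algorithm~1 of~\cite{KLM}. Let~$C_\varphi$ be the Lipschitz constant of~$\mu\mapsto\varphi_\mu$, and put
\[
    C_\Lambda\coloneqq\sup_{\mu\in\params}\norm{I+\kappa\Lambda_\mu},\qquad\tilde\varepsilon\coloneqq\frac{C_\Lambda}{C_\varphi+C_\Lambda}\,\varepsilon.
\]
Choose a finite training set that is $\tilde\varepsilon/C_\Lambda$-dense in~$\params$, and start from~$X^0=\{0\}$. Given~$X^k$, find a training parameter~$\mu$ that maximizes~$\min_{v\in X^k}\eta_\mu(v)$. Stop if this value is at most~$\tilde\varepsilon$, and otherwise add~$\varphi_\mu$ to the space. The final space is within~$\varepsilon$ of every element of~$\mathcal{M}$ by~\cite[Theorem~5]{KLM}. We denote its dimension by~$\Ngr(\kappa,\varepsilon)$.

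\begin{theorem}[Greedy basis size, uniformly in the penalty]\label{thm:greedy}
    For every admissible system and every training set as above,
    \[
        \Nopt(\kappa,\varepsilon)\leq\Ngr(\kappa,\varepsilon)\leq C\,\Theta\,\log^{p-1}(\kappa/\varepsilon).
    \]
\end{theorem}
\begin{proof}
    The first inequality restates the accuracy of the final space. For the second we use~\cite[Corollary~3.3(i)]{DPW}: if a weak greedy algorithm with constant~$\gamma$ is applied to a compact subset~$\mathcal{F}$ of the unit ball of a Hilbert space, then its error after~$2N$ steps is at most~$\sqrt2\,\gamma^{-1}d_N(\mathcal{F})^{1/2}$, for every~$N\geq1$. Here weak greedy means that each selected element has at least~$\gamma$ times the maximal distance from the current space.

    By~\eqref{eq:estimator}, the algorithm is weak greedy on the training snapshots with~$\gamma=1/(1+\kappa)$. These snapshots lie in a ball of radius~$2\kappa$. After~$2N$ steps, the largest estimated error is therefore at most
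    \[
        2(1+\kappa)^2\sqrt{\kappa\,d_N(\mathcal{M})}\leq8\kappa^{5/2}\sqrt{d_N(\mathcal{M})}.
    \]
    Next, $\partial_j\varphi_\mu=\kappa(I+\kappa\Lambda_\mu)^{-1}\big(\partial_jf_\mu-(\partial_j\Lambda_\mu)\varphi_\mu\big)$. Cauchy's estimate for~$f$ and~$\Lambda$ gives~$C_\varphi\leq C\kappa^2$, and so~$\tilde\varepsilon\geq c\varepsilon\kappa^{-2}$. The algorithm thus stops after at most~$2\max\{1,\Nopt(\kappa,c\varepsilon^2\kappa^{-9})\}$ steps. Theorem~\ref{thm:upper} and~\eqref{eq:absorb} complete the proof.
\end{proof}

\section{Lower Bounds by Crossing Eigenvalues}\label{sec:lower}
This section shows that Theorems~\ref{thm:upper} and~\ref{thm:greedy} are sharp, even if the parameter enters only the generator, and does so affinely.

\begin{theorem}[Lower bound for every reduced basis]\label{thm:lower}
    For all~$\kappa\geq1$ and~$0<\varepsilon\leq1/2$ there is a finite-dimensional admissible system with
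    \[
        \Nopt(\kappa,\varepsilon)\geq c\,\Theta\,\log^{p-1}(\kappa/\varepsilon).
    \]
    Its generator is symmetric, negative definite and affine in~$\mu$. It uses a single control, its initial state is zero, and its control operator and target do not depend on~$\mu$.
\end{theorem}

We first build a diagonal system with~$3k^2$ modes and~$k^3$ eigenvalue crossings, where~$k$ will be of order~$\log\kappa$. Its state space is too small to give the lower bound. We then attach fast modes, which map the responses at different crossings to linearly independent vectors.

\subsection{Elementary Systems and Independent Snapshots}
Fix~$\theta\coloneqq(p\rho)^{-1}\min\{\frac14,\frac12\tan\omega\}$. We call a system \emph{elementary} if~$X$ is a Euclidean space, $x^0=0$, $Bu=bu_1$, the vectors~$b$ and~$x^T$ are constant with norm at most one, and
\[
    A_\mu=W-\diag\big(a_i(1+\theta\,\zeta_i\cdot\mu)\big),\qquad a_i\geq1,\quad\zeta_i\in[-1,1]^p,\quad W=W^\top,\quad\norm{W}\leq\tfrac14.
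\]
For~$z\in\Ell$ we have~$|z_j|\leq\rho$, and hence
\[
    -\operatorname{Re}\langle A_zx,x\rangle\geq\tfrac12\sum_ia_i|x_i|^2,\qquad
    \lvert\operatorname{Im}\langle A_zx,x\rangle\rvert\leq\tfrac12\tan(\omega)\sum_ia_i|x_i|^2.
\]
Elementary systems are therefore admissible and have the structure claimed in Theorem~\ref{thm:lower}. The other control components vanish at the optimum, so we treat the control as scalar.

Choose~$N$ parameters and~$N$ coordinates in which~$x^T$ vanishes. These coordinates of the optimal final states~$\xi_\mu$ at these parameters form an~$N\times N$ \emph{snapshot matrix}. We call the system \emph{$(N,\sigma)$-independent} for a given penalty if some snapshot matrix has smallest singular value at least~$\sigma$.

\begin{lemma}[From snapshots to widths]\label{lem:snapshots}
    Suppose that an elementary system is $(N,\sigma)$-independent for the penalty~$\kappa_0$. Then, for every~$\kappa\geq\kappa_0$, some elementary system satisfies~$d_{N-1}(\mathcal{M})\geq\kappa\sigma/\sqrt N$ for the penalty~$\kappa$.
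\end{lemma}
\begin{proof}
    Replace~$b$ by~$\sqrt{\kappa_0/\kappa}\,b$ and~$\kappa_0$ by~$\kappa$. The product of the penalty and the Gramian is unchanged, and so is~$\xi_\mu$. In the selected coordinates, $\varphi_\mu$ equals~$\kappa\xi_\mu$. Let~$\varphi_1,\dots,\varphi_N$ be the selected adjoints, and let~$P_V$ be the orthogonal projection onto a space~$V$ with~$\dim V<N$. There is a unit vector~$y\in\setR^N$ with~$\sum_jy_jP_V\varphi_j=0$. Thus~$\kappa\sigma\leq\norm{\sum_jy_j\varphi_j}\leq\sqrt N\max_j\dist(\varphi_j,V)$.
\end{proof}

A set of real numbers is \emph{$d$-separated} if any two of its points are at distance at least~$d$. For an integer~$k\geq1$ we write
\[
    \delta\coloneqq\frac{\log(1+\theta)}{k},\qquad h\coloneqq\frac1{2k^2}.
\]

\begin{lemma}[Conditioning of two kernel matrices]\label{lem:matrices}\leavevmode
    \begin{enumerate}
        \item[(i)] Let~$Y\subset[0,1]$ be a $\frac1{2n}$-separated set of~$n$ points and let~$1\leq q\leq p$. Then the smallest eigenvalue of~$P(Y^q)\coloneqq\big[(1-\theta\,y\cdot y')^{-1}\big]_{y,y'\in Y^q}$ is at least~$e^{-Cn}$.
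        \item[(ii)] Let~$\Gamma\subset\setR$ be a finite $\delta h$-separated set that is a union of two $\frac\delta2$-separated sets. Then
        \begin{equation}\label{eq:coth}
            \prod_{\gamma'\in\Gamma\setminus\{\gamma\}}\coth\frac{|\gamma-\gamma'|}{2}\leq e^{Ck}\qquad\text{for all }\gamma\in\Gamma.
        \end{equation}
        If also~$\Gamma\subset[0,k]$, then the smallest eigenvalue of~$H_\Gamma\coloneqq\big[(e^\gamma+e^{\gamma'})^{-1}\big]_{\gamma,\gamma'\in\Gamma}$ is at least~$e^{-Ck}$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    See Appendix~\ref{app:matrices}.
\end{proof}

\subsection{A Diagonal System with many Crossings}
The \emph{core system} is elementary with~$W=0$. It has~$k^2$ \emph{moving} and~$2k^2$ \emph{fixed} modes, with the respective decay rates
\[
    k^2e^{\delta i(1-h)}(1+\theta\mu_1)\quad(1\leq i\leq k^2),\qquad\qquad k^2e^{\delta j}\quad(1\leq j\leq2k^2).
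\]
All entries of~$b$ equal~$1/(2k)$. The target is~$0$ in the moving modes and~$1/(2k)$ in the fixed modes. Define~$k^3$ values of~$\mu_1$ by
\[
    1+\theta\tau_{i,s}=e^{\delta(s+ih)},\qquad1\leq i\leq k^2,\quad0\leq s\leq k-1.
\]
They lie in~$(0,1)$. Since~$\delta/\theta\geq1/(2k)$, each set~$Y_i\coloneqq\{\tau_{i,s}:0\leq s<k\}$ is $\frac1{2k}$-separated.

At~$\mu_1=\tau_{i,s}$, the moving mode~$i$ has the same rate as a fixed mode, and the control cannot separate the two. The next lemma shows that this mode then misses its target while the other moving modes nearly reach theirs. The proof uses the moment method of Fattorini and Russell~\cite{FR}.

\begin{lemma}[Optimal final state at a crossing]\label{lem:crossing}
    There is~$k_0$, depending only on~$\theta$, with the following property. If~$k\geq k_0$ and~$\mu_1=\tau_{i,s}$, then the vector~$\xi_\mu^{\mathrm{mov}}\in\setR^{k^2}$ of moving coordinates of~$\xi_\mu$ satisfies
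    \[
        \Big\lVert\xi_\mu^{\mathrm{mov}}-\frac{\mathbf{e}_i}{4k}\Big\rVert\leq e^{Ck}\kappa^{-1/2},
    \]
    where~$\mathbf{e}_i$ is the $i$-th unit vector.
\end{lemma}
\begin{proof}
    Write the rates as~$k^2e^\gamma$. The fixed modes have the exponents~$\gamma=\delta j$, and the moving mode~$i'$ has
    \[
        \gamma=\delta\big(i'+s+(i-i')h\big).
    \]
    For~$i'=i$ this is the exponent of the fixed mode~$j=i+s\leq2k^2$. For~$i'\neq i$ we have~$h\leq|i-i'|h<\frac12$, so the exponent is at distance at least~$\delta h$ from~$\delta\setZ$. Consecutive moving exponents differ by~$\delta(1-h)\geq\delta/2$, and all exponents lie in~$[0,2k^2\delta]\subset[0,k]$. Thus Lemma~\ref{lem:matrices}(ii) applies to the set~$\Gamma$ of distinct exponents.

    The functions~$t\mapsto\exp(-k^2e^\gamma t)$, $\gamma\in\Gamma$, have the Gram matrix~$k^{-2}H_\Gamma$ in~$L^2(0,\infty)$. Their Gram matrix in~$L^2(1,\infty)$ has trace at most~$2e^{-2k^2}$. For large~$k$, their Gram matrix in~$L^2(0,1)$ therefore has smallest eigenvalue at least~$e^{-Ck}$. The coordinates of~$L_\mu u$ are the inner products of~$u$ with these functions, divided by~$2k$. It follows that the range of~$L_\mu$ is the hyperplane~$Z$ on which the two crossing coordinates agree. Moreover, every vector of norm at most one in~$Z$ is reached by a control of norm at most~$e^{Ck}$.

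    Let~$\bar x$ be the orthogonal projection of~$x^T$ onto~$Z$. The projection averages the two crossing coordinates, so the moving part of~$\bar x$ is~$\mathbf{e}_i/(4k)$. Choose~$\bar u$ with~$L_\mu\bar u=\bar x$ and~$\norm{\bar u}\leq e^{Ck}$. Optimality gives
    \[
        \kappa\norm{\xi_\mu-x^T}^2\leq\kappa\norm{\bar x-x^T}^2+\norm{\bar u}^2.
    \]
    Since~$\xi_\mu\in Z$, the Pythagorean theorem turns this into~$\kappa\norm{\xi_\mu-\bar x}^2\leq\norm{\bar u}^2$.
\end{proof}

\subsection{Attaching Fast Modes}
Consider an elementary system with~$\norm{W}\leq\frac18$. Let~$E$ be a matrix with~$\norm{E}\leq\frac18$, let~$S_\mu=\diag(1-\theta\,\zeta_l\cdot\mu)$ with \emph{nodes}~$\zeta_l\in[0,1]^p$, and let~$0<\beta\leq1$. The \emph{extended system} is
\begin{equation}\label{eq:extension}
    \dot x=A_\mu x+E^\top y+bu,\qquad\dot y=Ex-\beta^{-1}S_\mu y,
\end{equation}
with zero initial state and target~$(x^T,0)$. It is again elementary, and its constant coupling matrix has norm at most~$\norm{W}+\frac18$. We need a quantitative form of the usual quasi-steady-state approximation.

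\begin{lemma}[Optimal final state of the fast modes]\label{lem:fast}
    Let~$a\geq\max\{1,\norm{A_\mu}\}$. Let~$\xi_\mu$ be the optimal final state of the original system, and let~$y_\mu$ be the second block of the optimal final state of~\eqref{eq:extension}, both for the penalty~$\kappa$. Then
    \[
        \norm{y_\mu-\beta S_\mu^{-1}E\xi_\mu}\leq6a\kappa^2\beta^{3/2}.
    \]
\end{lemma}
\begin{proof}
    We drop the index~$\mu$. Consider~\eqref{eq:extension} with~$\norm{u}_{L^2}\leq1$. Both generators are negative definite, so~$\norm{x(t)}\leq1$. As~$S\geq\frac34I$, the second equation gives~$\norm{y(t)}\leq\beta$. By the first equation, $x(t)$ is within~$\beta$ of the original trajectory, and~$\norm{\dot x}_{L^2}\leq3a$. The function~$r=y-\beta S^{-1}Ex$ solves
    \[
        \dot r=-\beta^{-1}Sr-\beta S^{-1}E\dot x,\qquad r(0)=0.
    \]
    Since~$\norm{S^{-1}E}\leq\frac16$ and~$\int_0^\infty e^{-3t/(2\beta)}dt\leq\beta$, the Cauchy--Schwarz inequality gives~$\norm{r(1)}\leq a\beta^{3/2}$. Let~$L_1$ and~$L_2$ be the two blocks of the extended control-to-state map. We have shown that
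    \[
        \norm{L_1}\leq1,\qquad\norm{L_1-L}\leq\beta,\qquad\norm{L_2}\leq\beta,\qquad\norm{L_2-\beta S^{-1}EL}\leq2a\beta^{3/2}.
    \]
    The two optimal controls, in reversed time, are
    \[
        u^*=\kappa(I+\kappa L^*L)^{-1}L^*x^T,\qquad\tilde u^*=\kappa(I+\kappa L_1^*L_1+\kappa L_2^*L_2)^{-1}L_1^*x^T.
    \]
    Both operators in parentheses are at least~$I$, and they differ by at most~$3\kappa\beta$. Hence~$\norm{u^*}\leq\kappa$ and~$\norm{\tilde u^*-u^*}\leq4\kappa^2\beta$. With~$y_\mu=L_2\tilde u^*$ and~$\xi_\mu=Lu^*$, the quantity to be estimated is at most~$4\kappa^2\beta^2+2a\kappa\beta^{3/2}$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    \emph{Step 1: One new direction for each crossing.} Let~$k\geq k_0$, and let~$\kappa_0\geq1$ be an auxiliary penalty. Extend the core system by~$k^3$ fast modes indexed by~$(i,s)$. Use the nodes~$(\tau_{i,s},0,\dots,0)$ and~$(Ex)_{i,s}=x_i^{\mathrm{mov}}/(8\sqrt k)$, so that~$\norm{E}=\frac18$. Let~$F$ be the snapshot matrix of the new coordinates, with the nodes as parameters. The core generator has norm at most~$e^{Ck}$. By Lemmas~\ref{lem:crossing} and~\ref{lem:fast},
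    \[
        F=\frac{\beta}{32k^{3/2}}\Big(\bigoplus_{i=1}^{k^2}P(Y_i)+\Delta\Big),\qquad\norm{\Delta}\leq e^{Ck}\big(\kappa_0^{-1/2}+\kappa_0^2\beta^{1/2}\big).
    \]
    By Lemma~\ref{lem:matrices}(i), the block diagonal matrix has smallest eigenvalue at least~$e^{-Ck}$. Choose first~$\kappa_0=e^{C_1k}$ and then~$\beta=e^{-C_2k}$ so that~$\norm{\Delta}$ is at most half of this bound. The extended system is then $(k^3,e^{-Ck})$-independent for the penalty~$\kappa_0$. It depends only on~$\mu_1$, its generator has norm at most~$e^{Ck}$, and its coupling matrix has norm~$\frac18$.

    \emph{Step 2: The remaining parameters.} Let~$n\geq k$ and~$Y=\{1/n,2/n,\dots,1\}$. If~$p\geq2$, extend the system of Step~1 once more, with a new small parameter~$\beta'$. The new modes are indexed by~$(i,s,y)$ with~$y\in Y^{p-1}$ and have the nodes~$(0,y)$. The new coupling matrix copies the coordinate~$(i,s)$ to each mode~$(i,s,y)$ with the factor~$\frac18n^{-(p-1)/2}$, so it has norm~$\frac18$. By Lemma~\ref{lem:fast}, the snapshot matrix of the new coordinates at the parameters~$(\tau_{i,s},y)$ is
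    \[
        \frac{\beta'}{8n^{(p-1)/2}}\big(F\otimes P(Y^{p-1})+\Delta'\big),\qquad\norm{\Delta'}\leq e^{Cn}(\beta')^{1/2}.
    \]
    The Kronecker product has smallest singular value at least~$e^{-Cn}$. Taking~$\beta'=e^{-Cn}$ with a sufficiently large constant, we obtain an elementary system that is
    \begin{equation}\label{eq:first}
        (k^3n^{p-1},e^{-Cn})\text{-independent for the penalty }e^{C_1k}.
    \end{equation}
    For~$p=1$, this is already given by Step~1.

    \emph{Step 3: Bounded penalties.} Let~$n\geq1$ be arbitrary and~$Y$ as above. The scalar system~$\dot x=-x+u$ with target~$1$ and penalty~$1$ has a positive optimal final state~$\xi$, which is an absolute constant. Attach fast modes with the nodes~$y\in Y^p$, and let all entries of~$E$ equal~$\frac18n^{-p/2}$. The snapshot matrix at the nodes is~$\frac18\beta\xi n^{-p/2}(P(Y^p)+\Delta)$ with~$\norm{\Delta}\leq Cn^p\beta^{1/2}$. Taking~$\beta=e^{-Cn}$ with a sufficiently large constant gives an elementary system that is
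    \begin{equation}\label{eq:second}
        (n^p,e^{-Cn})\text{-independent for the penalty }1.
    \end{equation}

    \emph{Step 4: Choice of~$k$ and~$n$.} Fix~$C_3\geq C_1$ such that~$\sigma/\sqrt N\geq e^{-C_3n}$ for both pairs~$(N,\sigma)$ in~\eqref{eq:first} and~\eqref{eq:second}. Given~$\kappa$ and~$\varepsilon$, put
    \[
        k=\Big\lfloor\frac{\log\kappa}{2C_3}\Big\rfloor,\qquad n=\Big\lfloor\frac{\log(\kappa/\varepsilon)}{2C_3}\Big\rfloor.
    \]
    Then~$k\leq n$, $e^{C_1k}\leq\kappa$ and~$\kappa e^{-C_3n}\geq\sqrt{\kappa\varepsilon}>\varepsilon$.

    If~$n\geq1$, then~\eqref{eq:second} and Lemma~\ref{lem:snapshots} give a system with~$\Nopt\geq n^p\geq c\log^p(\kappa/\varepsilon)$. This proves the theorem when~$k<k_0$, since then~$\Theta\leq C\log(\kappa/\varepsilon)$. When~$k\geq k_0$, \eqref{eq:first} gives a second system, with~$\Nopt\geq k^3n^{p-1}\geq c\log^3\kappa\,\log^{p-1}(\kappa/\varepsilon)$. We take the one with the larger bound. Finally, if~$n=0$, the asserted order is bounded by a constant. It then suffices to take~$b=0$ and~$\norm{x^T}=1$, for which~$\Nopt=1$.
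\end{proof}

\begin{remark}[Learned coefficients and relative tolerances]
    Theorem~\ref{thm:lower} applies to every approximation of the form~$\sum_{j\leq N}\hat\alpha_j(\mu)v_j$, however the coefficients are obtained. It therefore also bounds the number of outputs of the machine learning surrogates in~\cite{KLM}. The construction also works for large tolerances. Fix~$0<\vartheta\leq1$ and let~$\varepsilon=\kappa^{1-\vartheta}$, which is the accuracy~$\kappa^{-\vartheta}$ for~$\varphi_\mu/\kappa$. Taking~$k=n=\lfloor\vartheta\log\kappa/(2C_3)\rfloor$ in Step~4 gives~$\Nopt\geq c(\vartheta\log\kappa)^{p+2}$ for all sufficiently large~$\kappa$.
\end{remark}

\section{Comparison with the Conjugate Gradient Method}\label{sec:costs}
We now determine the other side of the criterion~$N<\nCG$ and then compare the two. Costs are measured by the number of Gramian products per query.

\subsection{Costs of the Full Problem}
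The upper bound below applies the standard argument for superlinear convergence of CG~\cite{winther} to the decay in Lemma~\ref{lem:compression}. For the lower bound we prescribe the infinite-horizon Gramian and solve the Lyapunov equation for the generator, as in Ober's balanced canonical form~\cite{ober}.

\begin{theorem}[Sharp number of CG steps]\label{thm:cg}
    Every admissible system satisfies~$\nCG(\kappa,\varepsilon)\leq C\Theta^{2/3}$. Conversely, for all~$\kappa\geq1$ and~$0<\varepsilon\leq1/2$ there is a parameter-independent admissible system with~$\nCG(\kappa,\varepsilon)\geq c\Theta^{2/3}$.
\end{theorem}
\begin{proof}
    \emph{Upper bound.} Let~$\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of the compact operator~$\Lambda_\mu$, padded with zeros if necessary. Lemma~\ref{lem:compression} gives~$\lambda_{mr+1}\leq Ce^{-2c\sqrt r}$. If~$r\geq C(1+\log\kappa)^2$, then~$\kappa\lambda_j\leq e^{-c\sqrt r}$ for all~$j>mr$. Consider the polynomial
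    \[
        q(t)=\prod_{j=1}^{2mr}\Big(1-\frac{t}{1+\kappa\lambda_j}\Big),\qquad q(0)=1.
    \]
    A point~$t$ in the spectrum of~$I+\kappa\Lambda_\mu$ is either a zero of~$q$ or lies in~$[1,1+\kappa\lambda_{2mr}]$. In the latter case, the $j$-th factor lies between~$0$ and~$\min\{1,\kappa\lambda_j\}$. Thus~$|q|\leq e^{-cr^{3/2}}$ on the spectrum.

    CG minimizes the error over the Krylov space in the energy norm of~$I+\kappa\Lambda_\mu$. The initial error in this norm is at most~$2\kappa$, and the residual is at most~$\sqrt{1+\kappa}$ times the error in this norm. After~$2mr$ steps, the residual is therefore at most~$4\kappa^{3/2}e^{-cr^{3/2}}$. By~\eqref{eq:absorb}, $r=\lceil C\Theta^{2/3}\rceil$ suffices.

    \emph{Lower bound.} Let~$\Gamma=\{\delta j:1\leq j\leq k^2\}$. By Lemma~\ref{lem:matrices}(ii), there is~$1\leq a\leq e^{Ck}$ with~$aH_\Gamma\geq k^2I$. Put
    \[
        A=-aH_\Gamma,\qquad b=k^{-1}(1,\dots,1)^\top,\qquad\Sigma=(ak^2)^{-1}\diag(e^\gamma)_{\gamma\in\Gamma}.
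    \]
    Then~$A\Sigma+\Sigma A=-bb^\top$, and so the Gramian for~$Bu=bu_1$ is~$\Lambda=\Sigma-e^A\Sigma e^A$. In particular, $\norm{\Lambda-\Sigma}\leq e^{-2k^2}\norm{\Sigma}$. By Weyl's inequality, the eigenvalues~$\lambda_j$ of~$\Lambda$ agree with those of~$\Sigma$ up to a relative error~$e^{k-2k^2}$. For large~$k$, they are thus distinct, their logarithms are $\frac\delta2$-separated, and~$\lambda_j\geq e^{-Ck}$. Let~$x^0=0$, and let~$x^T$ be~$k^{-1}$ times the sum of an orthonormal eigenbasis of~$\Lambda$. This system is admissible.

    After fewer than~$k^2$ steps, the residual vector is~$-\kappa\,q(I+\kappa\Lambda)x^T$ for a polynomial~$q$ of degree less than~$k^2$ with~$q(0)=1$. With~$t_j=1+\kappa\lambda_j$, its norm is at least~$\kappa k^{-1}\max_j|q(t_j)|$. Lagrange interpolation gives
    \[
        1=\sum_iq(t_i)\prod_{j\neq i}\frac{t_j}{t_j-t_i},\qquad\text{where}\qquad
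        \frac{t_j}{|t_j-t_i|}\leq\Big(1+\frac1{\kappa\lambda_j}\Big)\coth\frac{\lvert\log\lambda_j-\log\lambda_i\rvert}{2}.
    \]
    By~\eqref{eq:coth}, there is~$C_4\geq1$ such that the residual is at least
    \[
        \kappa\,e^{-C_4k}\big(1+e^{C_4k}/\kappa\big)^{-k^2}.
    \]
    This is always at least~$e^{-3C_4k^3}$, and it exceeds one if~$3C_4k\leq\log\kappa$. Hence~$\nCG\geq k^2$ if either~$3C_4k^3<\log(1/\varepsilon)$ or~$3C_4k\leq\log\kappa$. For large~$\Theta$, one of these conditions holds with~$k\geq c\Theta^{1/3}$. For bounded~$\Theta$, take~$b=0$ and~$\norm{x^T}=1$, for which~$\nCG=1$.
\end{proof}

\subsection{Limits of the Online Speedup}
The online phase of the greedy reduced model~\cite[Algorithm~3]{KLM} applies the Gramian to each basis vector. A learned prediction needs no such product, but certifying it by evaluating~$\eta_\mu$ takes one.

\begin{corollary}[Largest loss and largest gain]\label{cor:costs}
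    For all~$\kappa\geq1$ and~$0<\varepsilon\leq1/2$, the following holds in exact arithmetic.
    \begin{enumerate}
        \item[(i)] For the system of Theorem~\ref{thm:lower}, every basis that approximates~$\mathcal{M}$ within~$\varepsilon$ has size
        \[
            N\geq c\,\Theta^{1/3}\log^{p-1}(\kappa/\varepsilon)\cdot\nCG(\kappa,\varepsilon).
        \]
        \item[(ii)] On any admissible system, a method that uses at least one Gramian product per query saves at most a factor~$C\Theta^{2/3}$ in Gramian products compared with CG. For some admissible system, the greedy reduced model saves a factor of at least~$c\Theta^{2/3}$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    Part~(i) combines Theorem~\ref{thm:lower} with the upper bound in Theorem~\ref{thm:cg}. Part~(ii) follows from both bounds in Theorem~\ref{thm:cg}, since one basis vector suffices for a parameter-independent system.
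\end{proof}

\begin{remark}[The heat equation test case]
    Consider the heat equation of~\cite[Section~6.2]{KLM} with~$n_y\geq2$ grid points and continuous time. Its generator is the conductivity~$\mu_1\in[1,2]$ times a symmetric negative definite matrix, and its control operator has norm~$O(n_y^{3/2})$. Rescaling time, parameter, control and data produces an admissible system with a penalty of order~$n_y^3$. The second parameter enters only the right-hand side of~\eqref{eq:linear}, and does so affinely. By linearity, it suffices to apply Theorem~\ref{thm:upper} twice with~$p=1$. This gives~$\Nopt\leq C(\log^3n_y+\log(1/\varepsilon))$. We do not claim a matching lower bound for this particular equation.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conclusion}
Under Assumption~\ref{as:class}, the worst-case size of a reduced basis for the optimal final time adjoints has the order~$\Theta\log^{p-1}(\kappa/\varepsilon)$. The greedy algorithm of~\cite{KLM} reaches this order, so a different selection rule can gain at most a constant factor in the worst case. The same parabolic smoothing that keeps the basis small lets CG terminate after~$O(\Theta^{2/3})$ steps. Dissipativity alone therefore does not guarantee~$N<\nCG$. A reduced model that is to be competitive on the whole class must avoid applying the full Gramian to every basis vector, for instance by learning the coefficients as in~\cite{KLM} or by reducing the dynamics as in~\cite{KR}.

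Several questions remain. Our extremal systems vary with~$\kappa$ and~$\varepsilon$, and the exact order for a fixed partial differential equation may be smaller. The lower bound concerns the error in the final time adjoint, which is the quantity certified in~\cite{KLM}. It does not cover the error in the control alone, nor a fixed tolerance for~$\varphi_\mu/\kappa$ as~$\kappa\to\infty$. Finally, rounding errors can delay CG, and it would be useful to compare both methods numerically at equal tolerances.

\begin{thebibliography}{99}
\bibitem{BN} O.~F. Bandtlow and S.~Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918.
\bibitem{boyer} F.~Boyer. On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems. \emph{ESAIM Proc.} 41 (2013), 15--58.
\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36 (2016), 1--12.
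\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013), 455--466.
\bibitem{FR} H.~O. Fattorini and D.~L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
\bibitem{KLM} H.~Kleikamp, M.~Lazar and C.~Molinari. Be greedy and learn: efficient and certified algorithms for parametrized optimal control problems. arXiv:2307.15590. Numbering refers to the version of July 2023.
\bibitem{KLMu} H.~Kleikamp, M.~Lazar and J.~R. Mu\~noz. Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226, 2026.
\bibitem{KR} H.~Kleikamp and L.~Renelt. Two-stage model reduction approaches for the efficient and certified solution of parametrized optimal control problems. arXiv:2408.15900, 2024.
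\bibitem{LZ} M.~Lazar and E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica} 74 (2016), 327--340.
\bibitem{LiZhang} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.
\bibitem{ober} R.~J. Ober. Balanced realizations: canonical form, parametrization, model reduction. \emph{Internat. J. Control} 46 (1987), 643--670.
\bibitem{opmeer} M.~R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. In \emph{Proceedings of the European Control Conference}, 2015.
\bibitem{SS} P.~Schmidt and F.~Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. \emph{Math. Scand.} 8 (1960), 15--38.
\bibitem{stillfjord} T.~Stillfjord. Singular value decay of operator-valued differential Lyapunov and Riccati equations. \emph{SIAM J. Control Optim.} 56 (2018). arXiv:1804.02197.
\bibitem{winther} R.~Winther. Some superlinear convergence results for the conjugate gradient method. \emph{SIAM J. Numer. Anal.} 17 (1980), 14--17.
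\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:matrices}}\label{app:matrices}
\begin{proof}
    (i) Since~$\theta p<1$, we can expand
    \[
        \frac1{1-\theta\,y\cdot y'}=\sum_{\nu\in\setN_0^q}\frac{|\nu|!}{\nu!}\,\theta^{|\nu|}\,y^\nu(y')^\nu.
    \]
    Each term defines a positive semidefinite matrix. Keeping the terms with~$\nu\in\{0,\dots,n-1\}^q$ gives
    \[
        P(Y^q)\geq\theta^{qn}(VV^\top)^{\otimes q},\qquad V\coloneqq[y^j]_{y\in Y,\,0\leq j<n}.
    \]
    The columns of~$V^{-1}$ are the coefficient vectors of the Lagrange polynomials of~$Y$. Number the points increasingly from~$0$ to~$n-1$. By the separation, the $j$-th column has $\ell^1$ norm at most
    \[
        \frac{2^{n-1}(2n)^{n-1}}{j!\,(n-1-j)!}\leq\frac{(8n)^{n-1}}{(n-1)!}\leq(8e)^n.
    \]
    Hence~$\norm{V^{-1}}\leq\sqrt n\,(8e)^n$, which proves the claim.

    (ii) Consider the points of one of the two $\frac\delta2$-separated sets that lie strictly on one side of~$\gamma$. The nearest is at distance at least~$\delta h$ from~$\gamma$, and the $(j+1)$-th nearest is at distance at least~$j\delta/2$. The function~$\log\coth$ is positive, decreasing and integrable on~$(0,\infty)$. The logarithm of the product in~\eqref{eq:coth} is therefore at most
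    \[
        4\log\coth\frac{\delta h}2+4\sum_{j\geq1}\log\coth\frac{j\delta}4
        \leq C\log(2k)+\frac{16}{\delta}\int_0^\infty\log\coth t\,dt\leq Ck.
    \]
    The matrix~$H_\Gamma$ is the Gram matrix of distinct decaying exponentials in~$L^2(0,\infty)$, so it is positive definite. Cauchy's determinant formula gives
    \[
        (H_\Gamma^{-1})_{\gamma\gamma}=2e^\gamma\prod_{\gamma'\neq\gamma}\Big(\frac{e^\gamma+e^{\gamma'}}{e^\gamma-e^{\gamma'}}\Big)^2=2e^\gamma\prod_{\gamma'\neq\gamma}\coth^2\frac{|\gamma-\gamma'|}2.
    \]
    If~$\Gamma\subset[0,k]$, then~$\Gamma$ has at most~$Ck^2$ points, and~\eqref{eq:coth} yields~$\norm{H_\Gamma^{-1}}\leq\operatorname{tr}H_\Gamma^{-1}\leq e^{Ck}$.
\end{proof}
\end{document}
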